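# High-Dimensional Change-Point Detection Between Arbitrary Distributions via Localized Projection of a Low-Rank Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional distribution can be far too complicated to learn while its change is simple. We show that simplicity of the change alone permits efficient inference. The laws before and after a change are arbitrary probability measures on $[-1,1]^d$. Only their difference is restricted: it is a signed combination of $r$ product densities, with coefficients at most $\Lambda$ and factors of bounded variation. The components need not be separated or identifiable, and they may cancel. Such a jump can have constant size and be invisible to every moment of order below $r-1$.

We estimate the entire jump to $L^1$ error $\varepsilon$ using $(dr\Lambda/\varepsilon)^{O(\log(r\Lambda/\varepsilon))}$ samples and time when the factors are bounded above and below, and in quasi-polynomial time without these bounds. A statistical-query lower bound shows that the logarithmic exponent is optimal. For multiple changes, we recover their number exactly and localize a jump of $L^1$ size $\kappa$ at the minimax rate $\kappa^{-2}$. The main analytic result is a dimension-free cutoff that makes any $r$ product densities with bounded factors simultaneously of logarithmic degree, however far apart they are.

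## 1 Introduction

Nonparametric change-point methods in high dimension usually either model the two distributions or monitor a prescribed family of features. The first approach fails when the distributions cannot be learned. The second misses every change that leaves the features unchanged.

Zhang and Chen (2026) propose placing a rank assumption on the change itself. They apply it to the degree-two projection of the density, and they require both densities to be bounded relative to the uniform law. Their method is blind to changes orthogonal to quadratics, and they name tensor structure and learned features as directions for further work. This leaves a basic question. *If the whole jump has low rank, and nothing else is known about the distributions, can the change be found efficiently?*

We answer this question for jumps $\sum_{i\le r}c_iP_i$ with product densities $P_i$ and real coefficients $c_i$. An example is an arbitrary population in which some subpopulations with conditionally independent features appear, disappear or move. The model is broader than this example, because cancellation can leave a component $P_i$ essentially absent from both laws.

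There are three obstacles. Neither law can be estimated. Cancelled components cannot be located, yet deleting them can change the sum substantially. Finally, a polynomial of degree $J$ can magnify a remote part of the jump by $d^{\Omega(J)}$, so small mass cannot simply be ignored.

**Contributions.**

1. We construct a cutoff, close to one under a reference product law, whose product with each of $r$ product likelihood ratios has logarithmic approximate degree (Proposition 3.1).
2. We estimate the jump in $L^1$ by a trimmed projection around learned references (Theorem 5.1). To our knowledge, no earlier method handles such jumps between arbitrary laws with an exponent subpolynomial in $r$, even for detection.
3. We recover all changes in a sequence and localize each at the rate $\kappa_k^{-2}$ (Theorem 5.2).
4. We show that the logarithmic exponent in the sample size is necessary for statistical-query algorithms, even with $\exp(\Omega(d^{1/4}))$ queries (Theorem 5.3).

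**Related work.** Luo et al. (2026) treat changes in moment tensors of a prescribed order. Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019) learn mixtures of $r$ binary products in time $(d/\varepsilon)^{O(r^3)}$ and $O_r((d/\varepsilon)^{O(r^2)})$, respectively. These algorithms require the whole law to be a mixture. The closest result for our problem is Chen and Moitra's robust moment lemma, which can detect a binary jump of our form through moments of order $O(r)$. Spectral methods for signed mixtures require linear independence (Zou et al., 2013; Rabusseau and Denis, 2014).

Several ingredients have precedents. Least-squares estimation of a density difference is due to Sugiyama et al. (2013). Our trimming is a version of the spectral filter of Goel et al. (2024). Finding references is a list-decoding problem (Charikar et al., 2017; Diakonikolas et al., 2018). Our construction for it borrows the coordinate sweep of Bakshi et al. (2024) and the refreshed warm starts of Gatmiry et al. (2024). It uses positive semidefinite density models (Rudi and Ciliberto, 2021; see arXiv:2612.38154 for Gaussian mixtures). Bounding degree through random restrictions goes back to Linial, Mansour and Nisan (1993).

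## 2 Low-rank jump representation

### 2.1 Piecewise distributions and their jumps

Densities and integrals are taken relative to the uniform probability measure. Let $\mathcal J(r,\Lambda,V,L)$ consist of the signed measures with density
$$
D=\sum_{i=1}^r c_iP_i,\qquad P_i(x)=\prod_{j=1}^d p_{ij}(x_j),\qquad |c_i|\le\Lambda. \tag{1}
$$
Each $p_{ij}$ is a probability density on $[-1,1]$ with variation at most $V$ and values in $[1/L,L]$. We take $d,\Lambda\ge2$, $V\ge1$ and $2\le L\le\infty$. The value $L=\infty$ removes the upper and lower bounds. Finite alphabets correspond to piecewise constant factors.

We observe independent $X_1,\dots,X_n$, with $X_i\sim F_k$ for $\eta_k<i\le\eta_{k+1}$ and $0=\eta_0<\dots<\eta_{K+1}=n$. The $F_k$ need not have densities. We assume only that
$$
D_k=F_k-F_{k-1}\in\mathcal J(r,\Lambda,V,L).
$$
The components may differ from one jump to another. Put $\kappa_k=\|D_k\|_1$ and $\Delta=\min_k(\eta_{k+1}-\eta_k)$.

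**Proposition 2.1 (Global projections need linear degree).** *If $r\ge2$ and $d\ge576r^2$, there are laws with $F_1-F_0\in\mathcal J(r,2,1,2)$ and $\|F_1-F_0\|_1\ge1$ whose marginals agree on every set of $r-2$ coordinates.*

The proof is in Appendix E.

### 2.2 Reduction to a finite alphabet

Fix an accuracy $\varepsilon$ and put $Z=12dr\Lambda V/\varepsilon$. Divide each coordinate into $m=\lceil3dr\Lambda V/\varepsilon\rceil$ equal bins. Averaging over bins moves a factor by at most $V/m$ in $L^1$, so it moves $D$ by at most $\varepsilon/3$.

If $L>Z$, also replace each observed coordinate independently by a uniform one with probability $\varepsilon/(12d)$. This moves each law by at most $\varepsilon/6$ in $L^1$ and puts all factors in $[1/Z,Z]$. Both operations preserve (1). It therefore suffices to estimate the resulting jump to accuracy $\varepsilon/3$.

In Section 3 and Appendices A–C, the sample space is $[m]^d$ and $L$ is finite. Call a product density *balanced* if its factors lie in $[1/L,L]$. Write
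$$
b=2\log L,\qquad M=\lceil b\rceil,\qquad \rho(P,Q)=\sum_j\int(\sqrt{p_j}-\sqrt{q_j})^2.
$$
Then $b>1$, and $\sqrt\rho$ is a metric on products.

For a balanced $Q$, choose in each $L^2(q_j)$ an orthonormal basis containing $1$. The *level* of a tensor product of basis functions is its number of nonconstant factors. Let $W_k(g)$ be the squared norm of the level-$k$ part of $g\in L^2(Q)$. Let $\phi_Q^J$ list the tensor products of level at most $J$. Their span is the space of functions of *degree* at most $J$. Both the number of entries of $\phi_Q^J$ and $|\phi_Q^J(x)|^2$ are at most
$$
B_J=(dLm^2)^J.
$$

## 3 Localized projection

Let $D=F_1-F_0$ satisfy (1), and let $f$ be the density of $(F_0+F_1)/2$. We will repeatedly use the pointwise bound $|D|\le2f$.

**Proposition 3.1 (Simultaneous low-degree cutoff).** *Let $Q,P_1,\dots,P_r$ be balanced products, $t\ge2$ and $0<\zeta\le1$. Put $J=\lceil C_1b^3\log(t/\zeta)\rceil$, where $C_1$ is an absolute constant. There is a function $\chi:[m]^d\to[0,1]$ such that, for every $i$,*
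$$
\mathbb E_Q(1-\chi)\le\frac{Mr}{t},\qquad \|\chi P_i/Q\|_{L^4(Q)}\le t,\qquad \sum_{k>J}W_k(\chi P_i/Q)\le\zeta^2.
$$

The distances $\rho(P_i,Q)$ are unrestricted. The same cutoff multiplies every component, so all cancellations in (1) are preserved. The algorithm never computes $\chi$. It needs only references that cover the mass of $|D|$.

**Proposition 3.2 (Learned references).** *Let $0<\gamma,\delta<1/2$. From $(dLm)^{O(\log(1/\gamma))}\log(r/\delta)$ draws from $f$, in time polynomial in this number, one can construct a list $\mathcal L$ of at most $8/\gamma$ balanced products such that, with probability at least $1-\delta$,*
$$
\int\Big(|D|-r\Lambda\gamma^{-C_2b}\max_{Q\in\mathcal L}Q\Big)_+\le r\Lambda\gamma.
$$
*Here $C_2$ is an absolute constant.*

We use two lists. A coarse list determines how much trimming the jump can tolerate. A much finer list makes the uncovered mass negligible after trimming. With $T(\gamma)=16r\Lambda\gamma^{-C_2b-1}$, set
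$$
\begin{gathered}
\gamma_1=\frac{\varepsilon}{8r\Lambda},\qquad \Gamma=\frac{8T(\gamma_1)}{\varepsilon},\qquad \gamma_2=\frac{\varepsilon^2}{256\,\Gamma r\Lambda},\qquad a=\frac{\gamma_2}{16},\\
t=\frac{MT(\gamma_2)}{\gamma_2},\qquad \zeta=\frac{\varepsilon a}{8r\Lambda},\qquad \xi=a^3\Big(\frac{\varepsilon}{8r\Lambda t}\Big)^2.
\end{gathered}\tag{2}
$$
Take $J$ from Proposition 3.1 and $B=B_J$.

**Algorithm 1 (Localized projection of the jump).**

1. Construct the lists for $\gamma_1$ and $\gamma_2$. Enumerate their members as $Q_l$, with weight $a_l=\gamma_s/16$ for a member of list $s$.
2. Put $\nu=\max_l a_lQ_l$. Partition the space into cells $\mathcal C_l$ according to the maximizing index. Concatenate the vectors $\mathbf 1_{\mathcal C_l}\phi_{Q_l}^J$ into $\phi$.
3. Start with $\omega\equiv1$, and write $A_\omega=\int\omega\phi\phi^\top f$ and $G_\omega=\int\omega\phi\phi^\top\nu$.
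4. Estimate $A_\omega-\Gamma G_\omega$ to operator-norm error $\xi$. If the estimate has a unit eigenvector $v$ with eigenvalue above $2\xi$, replace $\omega$ by $\omega\{1-(v^\top\phi)^2/B\}$ and repeat this step.
5. Estimate $y=\int\omega\phi D$ by a difference of two sample means. Return
$$
\widehat D=\omega\,(\widehat\beta^\top\phi)\,\nu,\qquad \widehat\beta=(\widehat G_\omega+\xi I)^{-1}\widehat y.
$$

Every estimate uses fresh draws. Integrals against $\nu$ use simulated draws from the $Q_l$. Every loop is stopped at the iteration bound proved in the appendices, so the running time is bounded on all inputs. Time is counted in real arithmetic operations.

## 4 Multiple changes and refinement

Let $\kappa\le\min\{1,\min_k\kappa_k\}$ be a known positive lower bound. Divide time into consecutive blocks $I_1,I_2,\dots$ of length $2N$, discarding an incomplete last block.

To *compare* two blocks, run Algorithm 1 on their first halves with accuracy $\kappa/16$, after the reduction of Section 2.2. Put $\psi=\operatorname{sign}\widehat D$. Let $\widehat\mu_-$ and $\widehat\mu_+$ be the averages of $\psi$ over the second halves of the earlier and later block.

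Call an index $c$ *active* if comparing $I_{c-1}$ with $I_{c+1}$ gives $\widehat\mu_+-\widehat\mu_->\kappa/2$. Scan from left to right. At an active $c$, compare $I_{c-1}$ with $I_{c+2}$, and use that comparison to report
$$
\widetilde\eta\in\operatorname*{arg\,min}_{u\in I_c\cup I_{c+1}}\ \sum_{i\in I_c\cup I_{c+1},\ i\le u}\Big\{\psi(X_i)-\frac{\widehat\mu_-+\widehat\mu_+}{2}\Big\}. \tag{3}
$$
Then resume the scan at $c+3$.

## 5 Theory

For $0<\varepsilon,\delta<1/2$ and a sufficiently large absolute constant $C$, define
$$
N(\varepsilon,\delta)=\Big\lceil Z^{\,C(\log\min\{L,Z\})^5\log(r\Lambda/\varepsilon)}\log(1/\delta)\Big\rceil,\qquad Z=\frac{12dr\Lambda V}{\varepsilon}.
$$

**Theorem 5.1 (Estimating a low-rank jump between arbitrary laws).** *Let $F_0,F_1$ be any probability measures on $[-1,1]^d$ with $D=F_1-F_0\in\mathcal J(r,\Lambda,V,L)$. From $N(\varepsilon,\delta)$ draws from each law, in time polynomial in $N(\varepsilon,\delta)$, one can construct a function $\widehat D$ such that*
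$$
\mathbb P\{\|\widehat D-D\|_1\le\varepsilon\}\ge1-\delta.
$$
*The function can be evaluated within the same time bound.*

For fixed $L$ and $V$, the cost is $(dr\Lambda/\varepsilon)^{O(\log(r\Lambda/\varepsilon))}$. For $L=\infty$ it is quasi-polynomial in $Z$. The theorem also gives
$$
\int\operatorname{sign}(\widehat D)\,D\ge\|\widehat D\|_1-\varepsilon\ge\|D\|_1-2\varepsilon. \tag{4}
$$
Thus it yields a nearly Bayes-optimal classifier between two laws, neither of which need be learnable.

**Theorem 5.2 (Exact recovery and localization).** *Take $N=N(\kappa/16,\delta/(4n))$ and suppose $\Delta\ge12N$. With probability at least $1-\delta$, the procedure of Section 4 reports exactly $K$ points, and*
$$
|\widetilde\eta_k-\eta_k|\le\frac{15}{\kappa_k^2}\log\frac{8K}{\delta}\qquad(1\le k\le K).
$$
*Its running time is $n\operatorname{poly}(N)$.*

The localization error does not involve $d,r,\Lambda,V$ or $L$. Its order $\kappa_k^{-2}$ is optimal. Zhang and Chen (2026, Theorem 5.5 and its proof) show that a change from $1$ to $1+3\theta x_1x_2$ forces expected error $\Omega(\theta^{-2})$ for small $\theta>0$. This jump has $L^1$ norm $3\theta/4$. It lies in $\mathcal J(4,2,1,2)$ by the identity
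$$
\prod_{j\in S}x_j=\sum_{\sigma\in\{\pm1\}^S}\prod_{j\in S}\sigma_j(1+\sigma_jx_j/2). \tag{5}
$$

We next consider the spacing. A statistical query of tolerance $\tau$ specifies a function with values in $[-1,1]$ and one of the two laws. It receives the expectation up to an adversarial error $\tau$. This models an average over about $\tau^{-2}$ observations (Kearns, 1998).

**Theorem 5.3 (The logarithmic exponent is necessary).** *Let $s\ge1$ be an integer and $d\ge16s^4$. Suppose a statistical-query algorithm with tolerance $12d^{-s/8}$ distinguishes, with success probability $2/3$, the case $F_0=F_1$ from the case*
$$
F_1-F_0\in\mathcal J(s+1,2,1,2),\qquad \|F_1-F_0\|_1\ge\kappa:=e^{-14s}.
$$
*Then it makes at least $\exp(d^{1/4})/6$ queries.*

Here $s\asymp\log(r\Lambda/\kappa)$. An algorithm with fewer queries therefore needs the precision of $d^{\Omega(\log(r\Lambda/\kappa))}$ observations, which matches Theorem 5.1 up to the constant in the exponent.

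This barrier is computational. The hard instances are binary, and in that case the sets $\{D>0\}$ have VC dimension $O(rd\log d)$ (Goldberg and Jerrum, 1995). Exhaustive search over them detects the change from $O(rd\log d/\kappa^2)$ observations. At constant $\kappa$ and $\Lambda$, the binary version of (5) also embeds noisy parities on $\log_2r$ coordinates. These have statistical-query complexity $d^{\Omega(\log r)}$ for large $d$ (Blum et al., 1994).

## 6 Discussion and limitations

Low rank of the jump can replace all assumptions on the segment laws. Localizing around learned references reduces the required degree from linear in $r$ to logarithmic, and the cutoff shows that cancelled components never have to be found.

The results are theoretical, with large constants, and we report no experiments. Our rank condition concerns the full jump and is not implied by low rank of its degree-two projection. When that projection carries the signal and the densities are bounded, the method of Zhang and Chen needs far less spacing. We assume independent observations and known bounds on the class parameters. The exponent is matched for fixed $L$, on the families described in Section 5. We do not know whether its dependence on $L$ can be removed.

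## References

- Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell and Tang (2024). Learning the closest product state. arXiv:2411.04283.
- Blum, Furst, Jackson, Kearns, Mansour and Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Charikar, Steinhardt and Valiant (2017). Learning from untrusted data. *STOC*.
- Chen and Moitra (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.
- Diakonikolas, Kane and Stewart (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- Diakonikolas, Kane and Sun (2022). Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. *COLT*.
- Feldman, O'Donnell and Servedio (2008). Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*
- Gatmiry, Kelner and Lee (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
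- Goel, Shetty, Stavropoulos and Vasilyan (2024). Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*.
- Goldberg and Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- *Learning Gaussian mixture models using PSD density fitting* (2026). arXiv:2612.38154.
- Linial, Mansour and Nisan (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM*.
- Luo, Xu, Xu, Madrid Padilla and Wang (2026). Optimal detection of general moment changes. arXiv:2609.36594.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Rabusseau and Denis (2014). Learning negative mixture models by tensor decompositions. Preprint.
- Rudi and Ciliberto (2021). PSD representations for effective probability models. *NeurIPS*.
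- Sugiyama, Kanamori, Suzuki, du Plessis, Liu and Takeuchi (2013). Density-difference estimation. *Neural Computation*.
- Zhang and Chen (2026). High-dimensional nonparametric change-point detection via low-rank degree-two density projection. arXiv:2608.13922.
- Zou, Hsu, Parkes and Adams (2013). Contrastive learning using spectral methods. *NeurIPS*.

## A The low-degree cutoff

We use the hypercontractive inequality for the uniform law on $\{\pm1\}^d$ (O'Donnell, 2014, Chapter 9):
$$
\|g\|_q^2\le\sum_k(q-1)^kW_k(g),\qquad q\ge2. \tag{6}
$$

### A.1 Construction and a fourth-moment bound

Put $\vartheta=10^{-3}/b$. Let $\mathsf T$ be the Markov operator that independently resamples each coordinate from $q_j$ with probability $\vartheta$. It multiplies level $k$ by $(1-\vartheta)^k$. Define
$$
\chi_0=\mathbf 1\{\max_iP_i/Q\le t\},\qquad \chi_1=\mathsf T\chi_0,\qquad \chi=\chi_1^M.
$$
Since $\mathsf T$ preserves $Q$, Markov's inequality gives $\mathbb E_Q(1-\chi)\le M\,\mathbb E_Q(1-\chi_0)\le Mr/t$.

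Fix $P=P_i$ and write $h=P/Q=\prod_jh_j$. Expectations and norms below are under $Q$. Put $\rho_j=\mathbb E(\sqrt{h_j}-1)^2$ and $\rho=\sum_j\rho_j=\rho(P,Q)$. The variable $u_j=\log h_j$ satisfies $|u_j|\le b$. The elementary inequality $|e^{u/2}-1|\ge|u|/(2+|u|)$ then gives
$$
\|u_j\|_2\le3b\sqrt{\rho_j}. \tag{7}
$$

**Lemma A.1.** $\mathbb E(\chi h)^4\le t^4e^{-\rho/4}$.

*Proof.* Let $\alpha=7/(8M)$, so that $\alpha b\le1$. From $\chi_0\le(t/h)^\alpha$ we get
$$
\chi_1\le t^\alpha h^{-\alpha}\prod_j\big\{1+\vartheta(h_j^\alpha\,\mathbb Eh_j^{-\alpha}-1)\big\}.
$$
Raising this to the power $4M$ yields
$$
(\chi h)^4\le t^{7/2}\prod_j\sqrt{h_j}\,e^{Y_j},\qquad Y_j=4M\vartheta\,\mathbb E'\big[e^{\alpha(u_j-u_j')}-1\big],
$$
where $\mathbb E'$ averages over an independent copy $u_j'$.

For $|z|\le2$ we have $|e^z-1|\le4|z|$ and $\cosh z-1\le z^2$. The first inequality gives $|Y_j|\le14\vartheta\,\mathbb E'|u_j-u_j'|$. Hence $|Y_j|\le0.028$ and, by (7), $\|Y_j\|_2\le0.084\sqrt{\rho_j}$. The second inequality and the symmetry of $u_j-u_j'$ give
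$$
\mathbb EY_j\le8M\vartheta\alpha^2\|u_j\|_2^2\le0.063\rho_j.
$$
Since $\mathbb E\sqrt{h_j}=1-\rho_j/2$,
$$
\begin{aligned}
\mathbb E\sqrt{h_j}\,e^{Y_j}&=1-\rho_j/2+\mathbb E(e^{Y_j}-1)+\mathbb E(\sqrt{h_j}-1)(e^{Y_j}-1)\\
&\le1-\rho_j/2+\mathbb EY_j+\|Y_j\|_2^2+2\sqrt{\rho_j}\,\|Y_j\|_2\le1-\rho_j/4.
\end{aligned}
$$
Multiply over the independent coordinates. ∎

This proves the $L^4$ assertion of Proposition 3.1. If $\rho>16\log(t/\zeta)$, it also gives $\|\chi h\|_2\le\zeta$, which proves the degree assertion. Assume from now on that $\rho\le16\log(t/\zeta)$.

### A.2 Restriction to a random cube

Set $w=16(M+1)$ and $p=\vartheta/w$. Independently for each $j$, draw $x_j^+\sim q_j$. With probability $p$ draw an independent $x_j^-\sim q_j$, and otherwise set $x_j^-=x_j^+$. For a function $g$ on $[m]^d$, define
$$
g^\circ(y)=g(x_1^{y_1},\dots,x_d^{y_d}),\qquad y\in\{\pm1\}^d.
$$
For every real $z$,
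$$
\mathbb E\sum_kz^kW_k(g^\circ)=\sum_k(1-p/2+pz/2)^kW_k(g). \tag{8}
$$
To see this for $z\in[0,1]$, write the left side as $\mathbb E[g^\circ(y)g^\circ(y')]$, where $y$ is uniform and $y'$ flips each sign with probability $(1-z)/2$. The two arguments of $g$ are a draw from $Q$ and a copy in which each coordinate is resampled with probability $p(1-z)/2$. This gives the right side. Both sides are polynomials, so the identity holds for all $z$.

Comparing coefficients in (8) gives
$$
\mathbb E\sum_{k>s}W_k(g^\circ)=\sum_k\mathbb P\{\operatorname{Bin}(k,p/2)>s\}\,W_k(g). \tag{9}
$$

For $U$ on the cube, put $\mathcal N(U)=\sum_kw^kW_k(U)$. Expand a product $U_1\cdots U_{M+1}$ according to the levels of its factors. Only terms whose levels sum to more than $s$ can contribute above degree $s$. By Hölder's inequality and (6) with $q=2M+2$, the part above degree $s$ has $L^2$ norm at most
$$
2^{-s}\prod_{v=1}^{M+1}\sum_k(w/2)^{k/2}W_k(U_v)^{1/2}\le2^{-s}\prod_{v=1}^{M+1}\{2\mathcal N(U_v)\}^{1/2}. \tag{10}
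$$
The last step is Cauchy–Schwarz.

### A.3 Completion of the proof of Proposition 3.1

We apply (10) to $(\chi h)^\circ=(\chi_1^\circ)^Mh^\circ$. By (8),
$$
\mathbb E\mathcal N(\chi_1^\circ)\le\sum_k\{(1+\vartheta/2)(1-\vartheta)^2\}^kW_k(\chi_0)\le1.
$$
Next, $h^\circ(y)=H_0\prod_j(1+\beta_jy_j)$, where
$$
H_0=\prod_j\frac{h_j(x_j^+)+h_j(x_j^-)}2,\qquad \beta_j=\tanh\frac{u_j(x_j^+)-u_j(x_j^-)}2.
$$
Thus $\mathcal N(h^\circ)=H_0^2\prod_j(1+w\beta_j^2)$ and $\mathbb EH_0=1$. By (7), $w\,\mathbb E\beta_j^2\le wp\|u_j\|_2^2/2\le b\rho_j$. Consequently $\mathbb E\prod_j(1+w\beta_j^2)\le e^{b\rho}$.

Put $\pi=\zeta^4/(48t^4)$. By three applications of Markov's inequality, outside an event of probability at most $3\pi$,
$$
\mathcal N(\chi_1^\circ)\le\pi^{-1},\qquad \mathcal N(h^\circ)\le\pi^{-3}e^{b\rho}.
$$
Use (10) outside this event. On the event, use Cauchy–Schwarz and Lemma A.1. The result is
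$$
\mathbb E\sum_{k>s}W_k\big((\chi h)^\circ\big)\le4^{-s}2^{M+1}\pi^{-M-3}e^{b\rho}+\sqrt{3\pi}\,t^2.
$$
The second term equals $\zeta^2/4$. The first is at most $\zeta^2/4$ for an integer $s=O(b\log(t/\zeta))$.

A binomial variable with mean at least $s+1$ exceeds $s$ with probability at least $1/2$. Hence (9) gives $\sum_{k>2(s+1)/p}W_k(\chi h)\le\zeta^2$. Since $1/p=O(b^2)$, the proposition follows. ∎

## B Learning the references

Here and in Appendix C, we estimate means of arrays whose size and entries are bounded by some $B'$. By Hoeffding's inequality, $\operatorname{poly}(B',1/\xi')\log(1/\delta')$ fresh draws give Frobenius error $\xi'$ with probability $1-\delta'$. We divide the failure probability among all estimates and work on the event that they are all accurate.

### B.1 Fitting and decoding

**Lemma B.1.** *Given a balanced $Q$, a degree $J_0$ and draws from any density $f$, one can compute a positive density $g_Q$ such that*
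$$
\mathbb E_f[QU^2/g_Q]\le8
$$
*for every $U$ of degree at most $J_0$ with $\|U\|_{L^2(Q)}\le1$. The cost is $\operatorname{poly}(B_{J_0})\log(1/\delta')$ for failure probability $\delta'$. Every prefix marginal of $g_Q$ can be evaluated in time $\operatorname{poly}(B_{J_0})$.*

*Proof.* In this proof write $\phi=\phi_Q^{J_0}$, $B=B_{J_0}$ and $\lambda=1/(2B^2)$. Start from any $\Sigma\succeq0$ of trace one. Estimate
$$
\mathbb E_f\frac{\phi\phi^\top}{1+\phi^\top\Sigma\phi}
$$
to operator-norm error $1$. If the estimate has a unit eigenvector $v$ with eigenvalue above $3$, replace $\Sigma$ by $(1-\lambda)\Sigma+\lambda vv^\top$ and repeat.

At an update, $Y=(v^\top\phi)^2/(1+\phi^\top\Sigma\phi)$ lies in $[0,B]$ and has mean at least $2$. The potential $\mathbb E_f\log(1+\phi^\top\Sigma\phi)$ therefore increases by at least
$$
\mathbb E_f\log\{1+\lambda(Y-1)\}\ge\lambda-\lambda^2B^2=1/(4B^2).
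$$
The potential lies in $[0,B]$, so there are at most $4B^3$ updates.

At termination the population matrix is at most $4I$. Thus $g_Q=Q(1+\phi^\top\Sigma\phi)/2$ satisfies the stated inequality, and it integrates to one by orthonormality. Integrating out a suffix retains exactly the pairs of basis functions that agree on that suffix. This computes the marginals. ∎

For a positive density $g$ and a point $x$, let $Q^x$ be the product whose $j$th factor is the conditional density $g_j(\cdot\mid x_1,\dots,x_{j-1})$.

**Lemma B.2.** *For a balanced product $P$, $X\sim P$ and $z>0$,*
$$
\mathbb P\big\{\rho(P,Q^X)>\log(P(X)/g(X))+2z\big\}\le e^{-z}.
$$

*Proof.* Let $\alpha_j=\int\sqrt{p_j\,g_j(\cdot\mid X_{<j})}$. By successive conditioning, $\sqrt{g(X)/P(X)}\big/\prod_j\alpha_j$ has mean one. Also $\rho(P,Q^X)=2\sum_j(1-\alpha_j)$, so $\prod_j\alpha_j\le e^{-\rho(P,Q^X)/2}$. Apply Markov's inequality. ∎

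### B.2 The coordinate sweep

Call $P_i$ *visible* if $\int\min(f,P_i)\ge\gamma$. Marginalization can only increase this overlap. Set
$$
R_0=\log(2^{14}/\gamma^4),\qquad R_1=4R_0+2,\qquad R=25R_1.
$$
Choose $J_0=O(\log(1/\gamma))$ with $2^{-J_0}e^{R+2}\le\gamma/16$.

*Invariant.* After stage $j$ we have at most $8/\gamma$ balanced products on the first $j$ coordinates. The restriction of each visible $P_i$ has $\rho$ at most $R$ from one of them.

At stage zero use the empty product. At each later stage, proceed as follows on the enlarged prefix.

1. Append a uniform factor to each listed $Q$. Fit $g_Q$ by Lemma B.1, and let $g$ be the average of these densities.
2. Draw $n_0=\lceil(32/\gamma)\log(2dr/\delta)\rceil$ fresh points $x$ from $f$ and form each $Q^x$.
3. Replace each factor of $Q^x$ by a density with values in $[1/L,L]$ that minimizes its squared Hellinger distance to that factor, up to $1/d$. This is a convex problem in $m$ variables.
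4. Call a resulting product *popular* if at least $\gamma n_0/8$ of the $n_0$ products lie within $2\sqrt{R_1}$ of it in the metric $\sqrt\rho$. Keep a maximal set of popular products with mutual distances above $4\sqrt{R_1}$. If none is popular, keep the uniform density.

The balls of radius $2\sqrt{R_1}$ around kept popular products are disjoint. Hence the list has at most $8/\gamma$ members.

Fix a visible $P$ and an extended list member $Q$ with $\rho(P,Q)\le R+2$. The $j$th factor of $\sqrt{P/Q}$ has norm one and mean $1-\rho_j/2$. Therefore
$$
\sum_k2^kW_k(\sqrt{P/Q})=\prod_j\{2-(1-\rho_j/2)^2\}\le e^{R+2}.
$$
The degree-$J_0$ projection $U$ of $\sqrt{P/Q}$ thus has norm at most one and squared error at most $\gamma/16$. Consider three exceptional sets.

- The set $\{QU^2<P/4\}$ has $P$-mass at most $\gamma/4$, because on it $Q(\sqrt{P/Q}-U)^2\ge P/4$.
- The set $\{QU^2/g_Q>32/\gamma\}$ has $f$-mass at most $\gamma/4$, by Lemma B.1.
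- The exceptional set of Lemma B.2, with $z=\log(4/\gamma)$, has $P$-mass at most $\gamma/4$.

The complement of their union has $\min(f,P)$-mass, and hence $f$-mass, at least $\gamma/4$. On it, $P\le128g_Q/\gamma\le1024g/\gamma^2$, so $\rho(P,Q^x)\le R_0$. Since $P$ is balanced, step 3 increases this bound to at most $4R_0+2=R_1$.

By the Chernoff bound, at least $\gamma n_0/8$ products are within $\sqrt{R_1}$ of $P$, except with probability $\delta/(2dr)$. All of them are popular. By maximality, a kept product is within $5\sqrt{R_1}=\sqrt R$ of $P$. A union bound over components and stages proves the invariant.

### B.3 Proof of Proposition 3.2

For $0\le h\le e^b$ and $\alpha=1/b$,
$$
h^{1+\alpha}-1-(1+\alpha)(h-1)\le11(\sqrt h-1)^2.
$$
Indeed, for $h\le4$ the left side is at most $(h-1)^2$, by $h^\alpha\le1+\alpha(h-1)$. For $h>4$ it is at most $eh\le4e(\sqrt h-1)^2$.

Integrating coordinatewise gives $\mathbb E_P(P/Q)^{1/b}\le e^{11\rho(P,Q)}$ for balanced $P,Q$. If $\rho(P,Q)\le R$, Markov's inequality yields
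$$
P\{P>T_0Q\}\le\gamma,\qquad T_0=(e^{11R}/\gamma)^b\le\gamma^{-C_2b}.
$$
Thus every visible component satisfies
$$
\int\Big(\min(f,P_i)-T_0\max_{Q\in\mathcal L}Q\Big)_+\le\gamma.
$$
The other components satisfy this by the definition of visibility. Finally, since $\Lambda\ge2$,
$$
|D|\le\min\Big(2f,\Lambda\sum_iP_i\Big)\le\Lambda\sum_i\min(f,P_i).
$$
Summing over $i$ proves the inequality in the proposition. The cost bound follows from $J_0=O(\log(1/\gamma))$. ∎

## C Estimation of the jump

*Proof of Theorem 5.1.* By Section 2.2 it suffices to treat $[m]^d$. We have $\sum_la_l\le1$, $a_l\ge a$ and $\int\nu\le1$. Proposition 3.2 gives
$$
\int(|D|-T(\gamma_s)\nu)_+\le r\Lambda\gamma_s,\qquad s=1,2. \tag{11}
$$

**Trimming.** An update in step 4 of Algorithm 1 removes $f$-mass $v^\top A_\omega v/B$ and $\nu$-mass $v^\top G_\omega v/B$. The first exceeds $\Gamma$ times the second by at least $\xi/B$. The total $f$-mass is one, so there are at most $B/\xi$ updates and $\int(1-\omega)\nu\le1/\Gamma$. By (11) with $s=1$,
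$$
\int(1-\omega)|D|\le r\Lambda\gamma_1+T(\gamma_1)/\Gamma=\varepsilon/4. \tag{12}
$$
Put $H=G_\omega+\xi I$ and $\|v\|_H^2=v^\top Hv$. Since $\Gamma\ge3$, at termination
$$
A_\omega\preceq\Gamma G_\omega+3\xi I\preceq\Gamma H. \tag{13}
$$

**Decomposition.** Let $\chi^{(l)}$ be the cutoff of Proposition 3.1 for $Q_l$, and let $\chi$ equal $\chi^{(l)}$ on $\mathcal C_l$. Let the $l$th block of $\beta^*$ hold the coefficients of the degree-$J$ projection of $\chi^{(l)}D/(a_lQ_l)$ in $L^2(Q_l)$. Because $\nu=a_lQ_l$ on $\mathcal C_l$, we can write
$$
D=(\beta^{*\top}\phi)\nu+g\nu+E,\qquad E=(1-\chi)D, \tag{14}
$$
where $g$ is the projection residual on each cell. Proposition 3.1 and (2) give
$$
\|g\|_{L^2(\nu)}^2\le\sum_l\frac{(r\Lambda\zeta)^2}{a_l}\le\Big(\frac\varepsilon8\Big)^2,\qquad \xi|\beta^*|^2\le\xi\sum_l\frac{(r\Lambda t)^2}{a_l^2}\le\Big(\frac\varepsilon8\Big)^2.
$$
Here we used that there are at most $1/a$ cells. Moreover $|E|\le2f$, and (11) with $s=2$ gives
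$$
\|E\|_1\le r\Lambda\gamma_2+T(\gamma_2)\frac{Mr}t\le2r\Lambda\gamma_2=\frac{\varepsilon^2}{128\,\Gamma}.
$$

**Projection.** By (14),
$$
y-H\beta^*=\int\omega\phi g\nu+\int\omega\phi E-\xi\beta^*.
$$
Take the inner product with any $v$. By Cauchy–Schwarz, the first and third terms each contribute at most $(\varepsilon/8)\|v\|_H$ in absolute value. For the second, $|E|\le2f$ and (13) give
$$
\Big|\int\omega(v^\top\phi)E\Big|\le\big(\|E\|_1\cdot2v^\top A_\omega v\big)^{1/2}\le(\varepsilon/8)\|v\|_H.
$$
Therefore $\|H^{-1}y-\beta^*\|_H\le3\varepsilon/8$.

We have $\xi I\preceq H\preceq(B+1)I$ and $|y|\le2\sqrt B$. Estimating $G_\omega$ and $y$ to accuracy $\operatorname{poly}(\varepsilon\xi/B)$ thus ensures $\|\widehat\beta-\beta^*\|_H\le\varepsilon/2$. Combining (12), (14) and $\int\nu\le1$,
$$
\|\widehat D-D\|_1\le\int(1-\omega)|D|+\|\widehat\beta-\beta^*\|_H+\|g\|_{L^2(\nu)}+\|E\|_1\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon8.
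$$

**Cost.** Let $\ell=\log(r\Lambda/\varepsilon)$. By (2), $\log\Gamma$ and $\log(1/\gamma_2)$ are $O(b\ell)$. Then $\log t$, $\log(1/\zeta)$ and $\log(1/\xi)$ are $O(b^2\ell)$, and $J=O(b^5\ell)$. Every dimension, entry bound, iteration count and inverse accuracy is therefore $(dLm)^{O(b^5\ell)}$. After the reduction, $d,L,m\le Z$, which gives the stated bounds. ∎

## D Multiple changes

*Proof of Theorem 5.2.* There are at most $n$ pairs of blocks whose indices differ by two or three. Consider the pairs in which each block lies within a single segment. Since $\Delta\ge12N$, their two segments are equal or adjacent.

Apply Theorem 5.1 to the first halves and Hoeffding's inequality to the second halves. With probability at least $1-\delta/2$, every such comparison has jump error at most $\kappa/16$, and both of its averages are within $\kappa/16$ of their conditional means. On this event, a comparison within one segment has score $\widehat\mu_+-\widehat\mu_-\le\kappa/8$. By (4), a comparison across $\eta_k$ has population gap at least $7\kappa_k/8$, and so has score at least $3\kappa/4$.

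Let $I_{c_k}$ contain $\eta_k$. The indices $c_k$ are at least six apart. Each $c_k$ is active, and every active index is within one of some $c_k$. The scan therefore selects exactly one index for each change, and that index lies in $\{c_k-1,c_k\}$.

For either possible index $c$, the window $I_c\cup I_{c+1}$ contains $\eta_k$. The blocks $I_{c-1}$ and $I_{c+2}$ lie in the two adjacent segments and are independent of the window. Fix $c$ and condition on an accurate comparison of these blocks. The summands $Y_i$ in (3) are then independent and have range of length at most two. Their means are at most $-\alpha$ before the change and at least $\alpha$ after it, where
$$
\alpha=\frac{7\kappa_k}{16}-\frac{\kappa_k}{16}=\frac{3\kappa_k}8.
$$

By Hoeffding's lemma, $\exp\{-\alpha\sum_{i=1}^jY_{\eta_k+i}+j\alpha^2/2\}$ is a supermartingale. A minimizer at $\eta_k+j$ requires the sum to be nonpositive. By Ville's inequality, this occurs for some $j\ge h$ with probability at most $e^{-h\alpha^2/2}\le e^{-h\kappa_k^2/15}$. The same bound holds on the left.

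Take $h=15\kappa_k^{-2}\log(8K/\delta)$. A union bound over two sides, two indices and $K$ changes adds failure probability at most $\delta/2$. ∎

## E Lower bounds

### E.1 Proof of Proposition 2.1

For $0\le l\le r-1$, let $P_l=\prod_j(1+\theta_lx_j)$ with $\theta_l=l/(2r-2)$. Give $P_l$ the weight $2^{2-r}\binom{r-1}l$. Let $F_0$ and $F_1$ be the mixtures over odd and even $l$.

A marginal of $P_l$ on $r-2$ coordinates is a polynomial in $l$ of degree at most $r-2$. The alternating binomial sum annihilates it, so the marginals of $F_0$ and $F_1$ agree.

Under $P_l$, the average of the coordinates has mean $\theta_l/3$ and variance at most $1/d$. By Chebyshev's inequality, rounding this average identifies $l$ with error probability at most $144r^2/d\le1/4$. Hence $\|F_1-F_0\|_1\ge1$. ∎

### E.2 Proof of Theorem 5.3

We use the hidden-direction, moment-matching approach of Diakonikolas et al. (2018, 2022). Work on $\{\pm1\}^d$, embedded through densities that are constant on orthants. Averaging a query over orthants reduces it to a query on this cube.

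**The jump.** Define
$$
U=(2e^2)^{-s}\sum_{l=0}^s(-1)^{s-l}\binom sl\prod_j\Big(1+\frac{lx_j}{\sqrt{sd}}\Big).
$$
Its levels below $s$ vanish. Each coefficient at level $s$ equals $(2e^2)^{-s}s!\,(sd)^{-s/2}$. Using $\binom ds\ge(d/s)^s$ and $s!\ge(s/e)^s$, we obtain $W_s(U)\ge(2e^3)^{-2s}$. Each product in the sum has $L^2$ norm at most $e^{s/2}$, so $\|U\|_2\le e^{-s}$.

**The background.** A function $g$ of degree at most $s$ satisfies $\|g\|_2\le e^s\|g\|_1$ (O'Donnell, 2014, Theorem 9.22). Write $U=U_+-U_-$ for the positive and negative parts. The functional $g\mapsto\int U_-g$ therefore has norm at most one on this subspace of $L^1$. By Hahn–Banach, it is represented there by a function $u$ with $|u|\le1$. Averaging over coordinate permutations makes $u$ symmetric.

Let $\mathsf S$ be the Markov operator that multiplies level $k$ by $2^{-k}$, and put
$$
F_0=\mathsf S(1-u+U_-),\qquad F_1=\mathsf S(1-u+U_+).
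$$
Both are symmetric probability densities whose levels $1,\dots,s-1$ vanish. The functions inside $\mathsf S$ have $L^2$ norm at most $3$.

The jump $\mathsf SU$ belongs to $\mathcal J(s+1,2,1,2)$. We have $\|\mathsf SU\|_2\ge(4e^3)^{-s}$, and (6) gives $\|\mathsf SU\|_4\le\|U\|_2\le1$. By Hölder's inequality,
$$
\|\mathsf SU\|_1\ge\|\mathsf SU\|_2^3/\|\mathsf SU\|_4^2\ge e^{-14s}.
$$
The pair $F_0^v,F_1^v$ obtained by multiplying the coordinates by any sign vector $v$ is also a valid alternative.

**Queries.** Choose $v$ uniformly. For $F\in\{F_0,F_1\}$ and a fixed query $|\psi|\le1$, the Fourier expansion gives
$$
\int\psi F^v-\int\psi=\sum_{|S|\ge s}\widehat F(S)\widehat\psi(S)\prod_{j\in S}v_j.
$$
The terms with $|S|>\sqrt d$ contribute at most $3\cdot2^{-\sqrt d}\le3d^{-s/8}$, because $d\ge16s^4$.

By symmetry, $\widehat F(S)^2\le9/\binom d{|S|}$. Apply (6) in the variable $v$ with $q=d^{1/4}$. The sum of the remaining terms has squared $L^q$ norm at most
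$$
9\max_{s\le k\le\sqrt d}(qk/d)^k\le9d^{-s/4}.
$$
By Markov's inequality, its absolute value exceeds $3e\,d^{-s/8}$ with probability at most $e^{-q}$. Thus $\int\psi$ is a valid answer of tolerance $12d^{-s/8}$ for both laws, except with probability $2e^{-q}$.

Fix the algorithm's random seed and answer every query by its expectation under the uniform law. These answers are valid for the null in which both laws are uniform. If the algorithm makes at most $n_q$ queries, they are also all valid for the random alternative with probability at least $1-2n_qe^{-q}$. Success probability $2/3$ in both cases requires $2n_qe^{-q}\ge1/3$, which gives $n_q\ge\exp(d^{1/4})/6$. ∎
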